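\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Realizing periodic trajectories of autonomous systems in Poisson systems via tubular coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Jin, Zhang, Kevrekidis and Karniadakis that an unknotted periodic trajectory of an autonomous system on a contractible domain also solves a Poisson system of rank two. The original argument uses (1) an existence theorem for the Stokes equations and (2) a global change of coordinates that flattens the orbit. We replace the first by a one-line formula and show that the second is unnecessary. The result holds for every periodic trajectory, knotted or not, on any open set, with rank exactly two at every point.
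\end{abstract}

\begin{IEEEkeywords}
Poisson systems, periodic trajectories, tubular neighbourhoods, Poisson neural networks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{tructure-preserving} models can fit a trajectory of a system that lacks the structure they preserve. The basic example concerns the planar Hamiltonian system
\begin{equation}\label{eq:ham}
\dot y=J^{-1}\nabla H(y),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
Its flow preserves area, yet with a suitable $H$ it reproduces any given periodic motion in the plane, even an attracting limit cycle. In $\R^n$ the analogous role is played by the Poisson system
\begin{equation}\label{eq:poisson}
\dot y=B(y)\nabla H(y),
\end{equation}
where $B$ is skew-symmetric and obeys the Jacobi identity.

In \cite{jin}, Jin, Zhang, Kevrekidis and Karniadakis introduced Poisson neural networks (PNNs). Their main theorem \cite[Theorem 4]{jin} states that a periodic solution of $\dot y=f(y)$ in a contractible open set $U\subset\R^n$, with unknotted orbit, solves a system (\ref{eq:poisson}) of rank two on $U$. Their proof has two ingredients. The planar case \cite[Theorem 3]{jin} is derived from the solvability of a boundary value problem for the Stokes equations. The general case is reduced to it by a homeomorphism of $U$ that flattens the orbit and is then used as a smooth change of coordinates. Since unknottedness is defined there by homeomorphisms of the sphere, such coordinates must either be read into the hypothesis or be supplied by further topology.

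Related questions have been studied in geometry. In \cite{hojman,avendano}, Poisson structures of rank at most two are built for an entire vector field, under assumptions such as first integrals and symmetries. Closest to our argument is the work of Hector and Peralta-Salas \cite{hector} on submanifolds contained in fibres of submersions. Using the Phillips--Gromov $h$-principle, they recover Watanabe's theorem that every link in $\R^3$ lies in a fibre of a submersion to $\R^2$. That theorem implies Lemma \ref{lem:casimir} below, so the statement of that lemma is known. Our proof of it borrows the plan of \cite[Theorem 2.2.4]{hector}, which passes to the boundary of a tube and sends the critical points to infinity. We replace the Morse approximation and the removal of arcs used there by two explicit formulas.

We also use three classical devices: prescribing a gradient along a submanifold, Nambu's bracket on $\R^3$ \cite{nambu}, and the projection from Whitney's embedding theorem \cite[Chapter 6]{lee}. Together they give a proof without partial differential equations or knot theory, in which neither unknottedness nor contractibility is needed. No result of \cite{jin} or \cite{hector} is assumed.

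Section \ref{sec:prelim} lists the textbook facts on which we rely. Section \ref{sec:theory} states the results, and Section \ref{sec:summary} summarizes them. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}
All maps are $C^\infty$, and $n\ge2$.

\subsection{Poisson systems and coordinate changes}
\begin{definition}
System (\ref{eq:poisson}) is a Poisson system if $B=(b_{ij})$ is skew-symmetric and, for all $i,j,k$,
\begin{equation}\label{eq:jacobi}
\sum_{l=1}^n\big(b_{lk}\,\partial_lb_{ij}+b_{li}\,\partial_lb_{jk}+b_{lj}\,\partial_lb_{ki}\big)=0.
\end{equation}
It has rank two if $B(y)$ has rank two at every point $y$.
\end{definition}

The left side of (\ref{eq:jacobi}) is alternating in $i,j,k$, so only $i<j<k$ need be checked. Adding constant variables, that is, replacing $B$ by ${\rm diag}(B,0)$, preserves (\ref{eq:jacobi}) and the rank. A diffeomorphism carries a Poisson system to a Poisson system of the same rank, and solutions to solutions \cite[Chapter VII]{hairer}.

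\subsection{Loops and tubular coordinates}
\begin{definition}
A loop is a map $y:\R\to\R^n$ of some period $T>0$ that is injective on $[0,T)$ and has nowhere vanishing derivative. We write $\Gamma$ for its image and define its velocity $v:\Gamma\to\R^n$ by $v(y(t))=\dot y(t)$.
\end{definition}

By uniqueness for ordinary differential equations, every nonconstant periodic solution of an autonomous system is a loop. A constant solution satisfies (\ref{eq:poisson}) with $H=0$ and $B={\rm diag}(J^{-1},0)$, so only loops are of interest.

By the tubular neighbourhood theorem \cite[Chapter 6]{lee}, there is a $\delta>0$ such that $(r,w)\mapsto r+w$ is a diffeomorphism from
\begin{equation*}
\{(r,w):\ r\in\Gamma,\ w\perp v(r),\ |w|<\delta\}
\end{equation*}
onto an open set $N\supset\Gamma$. We regard $r$ and $w$ as functions on $N$. Fix a cutoff $\chi:\R^n\to[0,1]$ with compact support in $N$ and equal to $1$ where $|w|\le\delta/2$. Products with $\chi$ are extended by zero outside $N$.

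Finally, a smooth map from an open subset of $\R^k$ to $\R^n$ has image of measure zero when $k<n$ \cite[Chapter 6]{lee}. We call this fact the \emph{dimension count}.

\section{Realization theory for periodic trajectories}\label{sec:theory}

\subsection{Trajectories in the plane}
Whether a loop solves (\ref{eq:ham}) depends only on the values of $\nabla H$ on $\Gamma$, and these can be prescribed directly.

\begin{lemma}\label{lem:gradient}
Let $y(t)$ be a loop in $\R^n$, and let $\alpha:\Gamma\to\R^n$ satisfy $\alpha\cdot v=0$. Then the compactly supported function
\begin{equation}\label{eq:H}
H=\chi\,\alpha(r)\cdot w
\end{equation}
satisfies $\nabla H=\alpha$ on $\Gamma$.
\end{lemma}

\begin{theorem}\label{thm:plane}
Every loop in $\R^2$ solves (\ref{eq:ham}) with the Hamiltonian $H=\chi\,(Jv(r))\cdot w$.
\end{theorem}
\begin{proof}
See Appendix \ref{proof:plane} for both statements.
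\end{proof}

This formula replaces the Stokes problem in \cite{jin}. It is smooth on both sides of the orbit, so no question of boundary regularity or extension arises. For the limit cycle $|y|=1$ of $\dot y=J^{-1}y+(1-|y|^2)y$, it gives $H=(|y|-1)\chi$.

If flattening coordinates are granted, as in \cite{jin}, nothing more is needed. We obtain both the Poisson system and the factorization used by PNNs.

\begin{corollary}\label{cor:pnn}
Let $y(t)$ be a loop in an open set $U\subset\R^n$. Let $\theta$ be a diffeomorphism from $U$ onto an open subset of $\R^n$ with $\theta(\Gamma)\subset\R^2\times\{0\}$. Then $y(t)$ solves a Poisson system of rank two on $U$, and
\begin{equation*}
y(t+h)=\theta^{-1}\circ(\phi_h\times{\rm id})\circ\theta\,(y(t))
\end{equation*}
for all $t,h$, where $\phi_h$ is a Hamiltonian flow on $\R^2$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:plane} to the planar loop $\theta(y(t))$. The flow $\phi_h$ is complete because $H$ has compact support. Add $n-2$ constant variables and transform back by $\theta^{-1}$.
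\end{proof}

\subsection{Trajectories in any dimension}
We now dispense with $\theta$. In $\R^3$ it is enough to have a substitute for its third component.

\begin{lemma}\label{lem:casimir}
For every loop in $\R^3$ there is a function $C:\R^3\to\R$ that vanishes on $\Gamma$ and has no critical point.
\end{lemma}
\begin{proof}
See Appendix \ref{proof:casimir}.
\end{proof}

The cross product with $\nabla C$ provides $B$, and (\ref{eq:H}) again provides $H$. Higher dimensions reduce to this case by shears.

\begin{theorem}\label{thm:main}
Every loop in $\R^n$ solves a Poisson system of rank two defined on all of $\R^n$. Consequently, for any open set $U\subset\R^n$, every periodic solution of an autonomous system on $U$ solves a Poisson system of rank two on $U$.
\end{theorem}
\begin{proof}
See Appendix \ref{proof:main}.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 4]{jin}, whether unknottedness is understood topologically or smoothly.

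\section{Summary}\label{sec:summary}
Formula (\ref{eq:H}) gives the Hamiltonian of a periodic trajectory explicitly. When flattening coordinates are given, it proves the theorem of \cite{jin} in a few lines. With Lemma \ref{lem:casimir} and a shear, it proves the theorem without either topological hypothesis.

Knots are therefore no obstruction to a Poisson description of a trajectory. They do obstruct flattening the orbit by a diffeomorphism of $\R^3$, and we make no claim that PNNs based on invertible networks can learn knotted orbits. The conjecture in \cite{jin} on invariant spheres of higher dimension is not addressed here.

\appendices
\section{Proofs of the results}

\subsection{Proofs of Lemma \ref{lem:gradient} and Theorem \ref{thm:plane}}\label{proof:plane}
Fix $r\in\Gamma$. Since $H$ vanishes on $\Gamma$, both $\nabla H(r)$ and $\alpha(r)$ are orthogonal to $v(r)$. For small $w\perp v(r)$ we have $H(r+w)=\alpha(r)\cdot w$, so their normal components agree as well. This proves the lemma. For the theorem take $\alpha=Jv$, which is orthogonal to $v$. Then $J^{-1}\nabla H=v$ on $\Gamma$. \qed

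\subsection{Proof of Lemma \ref{lem:casimir}}\label{proof:casimir}
\emph{Step 1: put $\Gamma$ on a torus.}
By the dimension count, some $e\in\R^3$ is not of the form $s\dot y(t)$ with $s,t\in\R$. Then $\nu=e\times v(r)$ is nonzero and orthogonal to $v(r)$. Scale $e$ so that $|\nu|<\delta/4$, and set
\begin{equation*}
F=\chi q+1-\chi,\qquad q=|w-\nu|^2-|\nu|^2.
\end{equation*}
Thus $F=0$ on $\Gamma$, and $F=1$ outside the support of $\chi$. Where $|w|\ge\delta/2$ we have $q>0$ and hence $F>0$. So every zero of $F$ lies in the open set $|w|<\delta/2$, on which $F=q$. At such a zero, the derivative of $F$ in the normal direction $w-\nu$ is $2|w-\nu|^2=2|\nu|^2>0$. Hence $\nabla F\ne0$ wherever $F=0$.

\emph{Step 2: clear the vertical lines through $\Gamma$.}
Write $y=(x,z)\in\R^2\times\R$ and $\pi(y)=x$. The cylinder $Z=\pi(\Gamma)\times\R$ is parametrized by $(t,z)\in\R^2$. By the dimension count, some $a\in\R^3\setminus\{0\}$ is not a value of $-\nabla F/F$ on $Z\cap\{F\ne0\}$. Put $G=F\exp(a\cdot y)$, so that
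\begin{equation*}
\nabla G=(\nabla F+Fa)\exp(a\cdot y).
\end{equation*}
This is nonzero on $Z$, by Step 1 where $F=0$ and by the choice of $a$ elsewhere. It is also nonzero outside the support of $\chi$, since $a\ne0$. So the critical set $P$ of $G$ is compact, and $\pi(P)\cap\pi(\Gamma)=\emptyset$.

\emph{Step 3: pass above the critical set.}
Choose $M$ with $|z|<M$ on $\Gamma\cup P$. Take $\psi:\R\to(-2M,\infty)$ with $\psi'>0$ and $\psi(z)=z$ for $z\ge-M$. Take $g:\R^2\to\R$ equal to $0$ on $\pi(\Gamma)$ and to $3M$ on $\pi(P)$, which is possible because these sets are compact and disjoint. The map
\begin{equation*}
\Psi(x,z)=(x,\ \psi(z)+g(x))
\end{equation*}
fixes $\Gamma$ and has Jacobian determinant $\psi'>0$. Its image misses $P$, because its last coordinate exceeds $M$ when $x\in\pi(P)$. Therefore $C=G\circ\Psi$ vanishes on $\Gamma$ and has no critical point. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
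The case $n=2$ is Theorem \ref{thm:plane}.

For $n=3$, take $C$ from Lemma \ref{lem:casimir}, put $m=\nabla C$, and define $B$ by $Bu=m\times u$. This matrix is skew-symmetric and has rank two everywhere. For $(i,j,k)=(1,2,3)$, the left side of (\ref{eq:jacobi}) is $m\cdot{\rm curl}\,m=0$. Apply Lemma \ref{lem:gradient} with $\alpha=(v\times m)/|m|^2$. Since $C$ vanishes on $\Gamma$, we have $m\cdot v=0$, and so
\begin{equation*}
B\nabla H=\frac{m\times(v\times m)}{|m|^2}=v\quad\text{on }\Gamma.
\end{equation*}

For $n\ge4$ we use induction. The vectors $s\dot y(t)$ and $s(y(t)-y(t'))$ depend on at most three parameters. By the dimension count, some direction is therefore parallel to no tangent and no chord of $\Gamma$. Rotate it to the last axis and write $y(t)=(x(t),z(t))$. Then $x(t)$ is a loop in $\R^{n-1}$ with the same period, so $z(t)=\zeta(x(t))$ for a smooth function $\zeta$ on its image. Extend $\zeta$ to $\R^{n-1}$ as $\chi\,\zeta(r)$, using the tubular coordinates of that loop. By induction, $x(t)$ solves a Poisson system of rank two on $\R^{n-1}$, and hence $(x(t),0)$ solves one on $\R^n$. The diffeomorphism $(x,z)\mapsto(x,z+\zeta(x))$ carries this solution to $y(t)$.

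The assertion about $U$ follows by restricting $B$ and $H$. \qed

\end{document}
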